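# Optimal convergence rates for a hidden density in a mixture model with finitely many evaluations of the known component

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of $f$ from $n$ observations of the mixture $\theta h+(1-\theta)f$ on the $d$-dimensional torus, when $\theta$ is known and $h$ can be evaluated at only $N$ points. The bounded densities $f$ and $h$ range over balls of $B^s_{\eta,q}$ and $B^t_{r,\infty}$ with known indices and $0\le t\le s$. The loss is $L^p$ with $1\le p<\infty$, where $p\le\eta$ or $s>d/\eta$. Firstly, a lower bound is proved for all estimators, including those that choose the points sequentially after seeing the sample. Secondly, linear and nonlinear wavelet estimators are constructed that use the sample as a control variate for integrating $h$. If $p\le\eta$ and $\max\{2,p\}<r(2t+d)/d<\infty$, the minimax risk has exact order
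$$n^{-\frac{s}{2s+d}}+\big(Nn^{\frac{2t}{2t+d}}\big)^{-\frac{s}{2s+d}}+N^{-\frac sd},$$
so order $n^{d/(2t+d)}$ evaluations are necessary and sufficient for the usual rate. Exact orders are also found in a range with $p>\eta$. For $r=\infty$, the bounds match up to logarithms for every $p$. Finally, an example shows that a linear wavelet estimator can need polynomially more evaluations if its quadrature ignores the sample.

**AMS subject classifications:** 62G07, 62C20, 42C40, 65C05

**Keywords:** mixture model; minimax lower bound; point evaluations; control variate; $L^p$ risk

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with common density
$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\Omega. \tag{1}$$
Here $\Omega=[0,1)^d$ is regarded as a torus, $\theta\in(0,1)$ is fixed and known, and $h$ and $f$ are bounded densities. The task is to estimate $f$ from the sample and from at most $N$ exact values of $h$.

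Model (1) arises in multiple testing [7] and in contamination problems. Robin et al. [21], Nguyen and Matias [16] and Chagny et al. [4] studied weighted kernel estimators. Liu and Gao [14] found pointwise rates when $h$ is unknown. Wavelet estimators were given by Kou and Chen [11] for $h=1$ and by Liang and Kou [13] for $L^2$ risk. Kou and Liang [12] treated $L^p$ risk for any known bounded $h$. Up to logarithms, they obtained the rates of direct density estimation [6].

The estimators in [12] subtract exact wavelet coefficients of $h$, and the nonlinear one needs about $n/\ln n$ such integrals. When $h$ is supplied by a costly computation, only some of its values are available. We ask how far complete knowledge of $h$ can be reduced without losing the rates of [12], and what the best rate is beyond that point.

Without the sample, this is a problem of numerical integration. The optimal randomized error on a Sobolev ball $W^t_r$ with $t>d/r$ is $N^{-t/d-1+1/\min\{r,2\}}$, see Bakhvalov [2] and Novak [17]. Heinrich [10] treated integrals depending on a parameter, and Blanchet et al. [3] studied regression-adjusted control variates. Combining cheap inaccurate information with a few accurate values is the theme of multifidelity methods [18, 22].

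The closest statistical work we know is that of Gao and Han [8]. They estimate a smooth difference of two rougher regression functions, both observed with the same noise level on prescribed designs. In our problem the values of $h$ are exact, and their locations may depend on the whole sample. We know of no earlier minimax result for this form of (1).

Our results assume $f\in B^s_{\eta,q}$ with $p\le\eta$ or $s>d/\eta$, and $h\in B^t_{r,\infty}$ with $0\le t\le s$. The case $t=0$ means that $h$ is merely bounded, as in [12]. We find an effective sample size $\min\{n,Nn^{2t/(2t+d)}\}$, together with an interpolation error depending only on $N$.

- Under the regularity condition (4) below and for $r<\infty$, the bounds match up to constants.
- Under (4), if $p\le\eta$ or $r=\infty$, the rate $n^{-s/(2s+d)}$ is attainable exactly when $N\gtrsim n^{d/(2t+d)}$. This threshold does not depend on $s$.
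- For $r=\infty$, the bounds match up to logarithms even without (4).

For $r<\infty$ outside (4), we do not determine the minimax rate in general. Our estimators use the smoothness indices.

The lower bound rests on an Assouad-type reduction, as used for adaptive sensing by Arias-Castro et al. [1]. To handle exact, sample-dependent evaluations, we shift a random background in two opposite directions, which are determined by the run of the estimator. Opposite shifts, including configuration-dependent ones, are borrowed from the work of Pfister [19] and Richthammer [20] on Gibbs measures.

Section 2 fixes the function spaces and notation. Section 3 proves the lower bound, and Section 4 the upper bounds. Section 5 gives examples.

## 2. Wavelets and Besov spaces

We use the periodized tensor-product Daubechies basis of class $C^m$, where $m>s$ is an integer. Its elements are $\Psi_\lambda$, $\lambda\in\Lambda_j$, $j\ge0$, with the constant function included in level $0$. Let $D_j$ be the orthogonal projection onto level $j$. For $J\ge1$, the operator $P_J=\sum_{j<J}D_j$ projects onto the span $V_J$ of the $2^{Jd}$ scaling functions $\Phi_{J,k}$.

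At level $j$, the wavelets and scaling functions are $O(2^{jd/2})$. Their supports have diameter $O(2^{-j})$ and bounded overlap. We write $F'\preceq F$ if $|\langle F',\Psi_\lambda\rangle|\le|\langle F,\Psi_\lambda\rangle|$ for every $\lambda$.

Constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on the fixed parameters and the basis, but not on $n,N,f,h$. The following facts are standard [15].

**Lemma 1.** *Uniformly in $j$ and $A\in[1,\infty]$, the operators $D_j$ and $P_j$ are bounded on $L^A$, and*
$$\Big\|\sum_{\lambda\in\Lambda_j}c_\lambda\Psi_\lambda\Big\|_A\sim2^{jd(1/2-1/A)}\|(c_\lambda)\|_A.$$
*In particular, $\|D_jF\|_p\lesssim2^{jd(1/\eta-1/p)_+}\|D_jF\|_\eta$. For fixed $1<p<\infty$, the relation $F'\preceq F$ implies $\|F'\|_p\lesssim\|F\|_p$.*

We take $\|F\|_{B^s_{\eta,q}}=\|(2^{js}\|D_jF\|_\eta)_{j\ge0}\|_{\ell^q}$, so the function $1$ has norm $1$. Throughout, $n\ge8$, $N\ge1$, $T>1$, and

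- $1\le p<\infty$, $1\le\eta,q\le\infty$, $s>0$, and either $p\le\eta$ or $s>d/\eta$;
- $0\le t\le s$ and $1\le r\le\infty$, with $r=\infty$ if $t=0$.

Let $\mathcal F$ consist of the densities $f\le T$ with $\|f\|_{B^s_{\eta,q}}\le T$. Let $\mathcal H$ consist of the Borel densities $h\le T$ that, if $t>0$, also satisfy $\|h\|_{B^t_{r,\infty}}\le T$.

An *$N$-evaluation estimator* sees the sample and an independent random seed. It evaluates $h$ at up to $N$ points, each a measurable function of everything seen so far, and then returns $\hat f$. The minimax risk over these estimators is
$$\mathcal R(n,N)=\inf_{\hat f}\sup_{f\in\mathcal F,\,h\in\mathcal H}\mathbb E\|\hat f-f\|_p.$$

Put
$$K_n=n^{\frac d{2t+d}},\qquad n_*=n\min\{1,N/K_n\},\qquad s'=s-d\Big(\frac1\eta-\frac1p\Big)_+.$$
The exponent of [12] is
$$\delta=\begin{cases}\dfrac{s}{2s+d},&\eta>\dfrac{pd}{2s+d},\\[2mm]\dfrac{s'}{2(s-d/\eta)+d},&\eta\le\dfrac{pd}{2s+d}.\end{cases}\tag{2}$$
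Let $\delta_*=\delta$ if $t-d/r\le s-d/\eta$, and $\delta_*=s/(2s+d)$ otherwise. Thus $\delta_*\ge\delta$. The interpolation exponent is
$$\nu=\begin{cases}s,&p\le\eta,\\ \max\{s',\ \omega s+(1-\omega)t\},&\eta<p\le r,\\ \max\{s',\ t-d/r+d/p\},&\eta<p,\ r<p,\end{cases}\tag{3}$$
where $1/p=\omega/\eta+(1-\omega)/r$ in the second case.

Finally, with $r^*=r(2t+d)/d$, the *regularity condition* is
$$r^*>2\quad\text{and}\quad d\Big(\frac1\eta-\frac1p\Big)_+<2s\Big(\frac1p-\frac1{r^*}\Big).\tag{4}$$
For $p\le\eta$ it says that $r^*>\max\{2,p\}$. For $r=\infty$ it is exactly the first case of (2). It always implies $\delta=\delta_*=s/(2s+d)$.

## 3. Lower bound estimation

We first describe the perturbations of $f$. Fix a sufficiently large integer $j^\circ$. For $j\ge j^\circ$, choose $M=2^{(j-j^\circ)d}$ translates of one wavelet of level $j$ with disjoint supports. They are spaced so that the support of any scaling function of a higher level meets at most one of them. Multiply them by $2^{-jd/2}$ and call the results $\varphi_1,\dots,\varphi_M$.

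Given $v\in[0,d]$, split these functions into groups of size $G=2^{\lfloor(j-j^\circ)v\rfloor}$. Draw $z\in\{-1,0,1\}^M$ independently across groups. A group is *empty*, with all entries zero, with probability $1/2$. Otherwise it has one nonzero entry, whose position and sign are uniform. For $a>0$ put $u_z=a\sum_lz_l\varphi_l$. Then $\int u_z=0$ and
$$\|u_z\|_\infty\lesssim a,\qquad\|u_z\|_{B^s_{\eta,q}}\lesssim a2^{j(s-v/\eta)},\qquad\|u_z\|_{B^t_{r,\infty}}\lesssim a2^{j(t-v/r)}.\tag{5}$$
Write $e_l$ for the $l$th unit vector.

**Lemma 2.** *Let $f=1+\theta u_z\in\mathcal F$, and let $h\in\mathcal H$ have a distribution depending on $z$. Fix an $N$-evaluation estimator, and let $\mathbb P_z$ be the law of its output given $z$. Suppose that numbers $\Delta_l(z)\ge0$ satisfy $\sum_l\Delta_l(z)\le M/4$ for every $z$ in the support of the prior. Suppose also that*
$$\tfrac12\mathbb P_{z+e_l}(\mathcal E)+\tfrac12\mathbb P_{z-e_l}(\mathcal E)\ge\mathbb P_z(\mathcal E)-\Delta_l(z)\tag{6}$$
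*for all events $\mathcal E$ whenever the group of $l$ is empty in $z$. Then the maximal risk of the estimator is $\gtrsim a2^{-jv/p}$.*

*Proof.* Let $\Omega_i$ be the union of the supports in group $i$, and put $\rho=\theta a\|\varphi_1\|_p\sim a2^{-jd/p}$. Declare group $i$ empty if $\|\hat f-1\|_{L^p(\Omega_i)}<\rho/2$. Applying (6) to this event shows that the decision is wrong with probability at least
$$\frac12-\frac1{2G}\sum_{l\text{ in group }i}\mathbb E[\Delta_l(z)\mid i\text{ empty}]\ \ge\ \frac12-\frac1G\sum_{l\text{ in group }i}\mathbb E\Delta_l(z).$$
Hence the fraction $\gamma$ of wrong decisions has expectation at least $1/4$.

Each wrong decision forces $\|\hat f-f\|_{L^p(\Omega_i)}\ge\rho/2$. Therefore
$$\|\hat f-f\|_p\ge\frac\rho2\Big(\frac{\gamma M}G\Big)^{1/p}\gtrsim\gamma\,a2^{-jv/p}.$$
Taking expectations completes the proof. $\square$

Next we construct a random fine-scale part of $h$. Let $C_0$ bound the number of scaling functions of one level that are nonzero at a point. Suppose that $N<K_n$, and let $J$ be the smallest integer with $K:=2^{Jd}\ge2C_0K_n$. The functions $B_k=K^{-1/2}\Phi_{J,k}$, $1\le k\le K$, are uniformly bounded and have integral $1/K$.

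For $\xi\in\mathbb R^K$ with average $\bar\xi$, put
$$\sigma=c_1K^{-t/d},\qquad w_\xi=\sigma\sum_k(\xi_k-\bar\xi)B_k,\qquad g_\xi=1+\theta w_\xi,$$
where $c_1\in(0,1)$ is a small constant. Note that $\int w_\xi=0$ and $n\sigma^2\le K$. For all $N$, define
$$L=1\quad(r<\infty),\qquad L=\ln^3(e+K_n/N)\quad(r=\infty).$$

**Lemma 3.** *There are a probability density $\pi$ on $\mathbb R^K$, a set $\Gamma\subset\{\pi>0\}$ of probability at least $7/8$, and a function $\phi\ge1$ with the following properties.*

(i) *If $\pi(\xi)>0$, then $\|w_\xi\|_\infty+\|w_\xi\|_{B^t_{r,\infty}}\lesssim c_1$.*

(ii) *If $\xi\in\Gamma$ and $\|y\|_\infty\le1$, then*
$$\sqrt{\pi(\xi+y)\pi(\xi-y)}\ge\pi(\xi)\Big(1-C\sum_ky_k^2\phi(\xi_k)\Big).$$

(iii) *Draw $\xi$ from $\pi$ and then the sample from $g_\xi$. Put $n_k=\#\{i:B_k(X_i)\ne0\}$ and $W_k=\phi(\xi_k)+\sigma^2n_k$, and let $\bar W$ be the average of the $W_k$. Every random set $S$ with $|S|\le C_0N$, however it depends on $\xi$ and the sample, satisfies*
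$$\mathbb E\sum_{k\in S}(W_k+\bar W)\lesssim NL.$$

*Proof.* Since $w_\xi\in V_J$,
$$\|w_\xi\|_\infty\lesssim\sigma\|\xi\|_\infty,\qquad\|w_\xi\|_{B^t_{r,\infty}}\lesssim2^{Jt}\|w_\xi\|_r\lesssim c_1K^{-1/r}\|\xi\|_r.$$
These bounds give (i) for both priors below. We take $c_1$ small enough that $1/2\le g_\xi\le3/2$ when $\pi(\xi)>0$. Given $\xi$, each $n_k$ is then binomial with mean $O(n/K)$.

*The case $r<\infty$.* Here $t>0$. For a large constant $C_1\ge1$, the set
$$\Gamma=\{\xi:\ \|\xi\|_r\le C_1K^{1/r},\ \|\xi\|_\infty\le C_1K^{t/d}\}$$
has standard Gaussian measure at least $7/8$. Let $\pi$ be the standard Gaussian density conditioned on $2\Gamma$, and let $\phi=1$.

In (ii), both $\xi\pm y$ lie in $2\Gamma$, so the left side equals $\pi(\xi)e^{-\|y\|_2^2/2}$. Moreover,
$$\mathbb E\max_kn_k\le\ln\sum_k\mathbb Ee^{n_k}\le\ln K+Cn/K.$$
Thus $\mathbb E\max_kW_k\lesssim1$, which gives (iii).

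*The case $r=\infty$.* Let $\Gamma=(-1,1)^K$. Let the coordinates be independent with density proportional to $e^{-V}$ on $(-1,1)$, where $V(x)=(1-x^2)^{-1}$. Put $\phi(x)=(1-|x|)^{-3}$.

If $|y|\le(1-|x|)/2$, then $V''\lesssim\phi(x)$ between $x-y$ and $x+y$. Hence
$$\exp\{V(x)-\tfrac12V(x+y)-\tfrac12V(x-y)\}\ge1-Cy^2\phi(x).$$
For larger $|y|$, the right side is nonpositive once $C\ge4$. Now (ii) follows from $\prod_k(1-x_k)_+\ge1-\sum_kx_k$, valid for $x_k\ge0$.

For (iii), we have $\mathbb Ee^{\phi(\xi_k)^{1/3}/2}\lesssim1$ and $\mathbb E[e^{\sigma^2n_k}\mid\xi]\le e^{Cn\sigma^2/K}\lesssim1$. It follows that $\mathbb Ee^{W_k^{1/3}/2}\lesssim1$. Consequently $\mathbb E\bar W\lesssim1$, and
$$\mathbb E\sum_{k\in S}W_k\le64C_0NL+\sum_k\mathbb E\big[W_k\mathbb I_{\{W_k>64L\}}\big]\lesssim NL+Ke^{-L^{1/3}}\lesssim NL.\qquad\square$$

We can now state the lower bound.

**Theorem 1.** *Under the standing assumptions of Section 2, and without condition (4),*
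$$\mathcal R(n,N)\gtrsim n^{-\delta}+N^{-\nu/d}+(Ln_*)^{-\delta_*}.$$

**Remark 1.** The first term is the usual sampling error. The second comes from a bump in $f$ that is cancelled by a dip in $h$ and missed by the evaluations. In the third, the dip may be evaluated many times. It is masked by oscillations of $h$ that are too fine for the sample to resolve, so exact evaluations behave like noisy ones.

*Proof.* Fix an $N$-evaluation estimator. We use $v=0$ when $p\le\eta$, and allow $v\in[0,d]$ when $\eta<p$. Then always $s-v/\eta>0$.

We shall use one elementary inequality twice. If $g\ge1/2$ and $|\psi|\le g$, then $\sqrt{1-x}\ge1-x$ on $[0,1]$ gives
$$\prod_i\sqrt{(g+\psi)(X_i)\,(g-\psi)(X_i)}\ge\Big(1-4\sum_i\psi(X_i)^2\Big)\prod_ig(X_i).\tag{7}$$

*The first term.* Take $h=1$, $\alpha=s-v/\eta$ and $a=c2^{-j\alpha}$, where $j\ge j^\circ$ is the smallest integer with $2^{j(2\alpha+d)}\ge n$. For small $c$, (5) gives $f\in\mathcal F$ and $1/2\le g\le3/2$.

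By (7) and the arithmetic–geometric mean inequality, (6) holds with $\Delta_l=6na^2\|\varphi_l\|_2^2$. The sum of these numbers is $O(na^2)=O(c^2M)$. Lemma 2 therefore gives the bound $n^{-(\alpha+v/p)/(2\alpha+d)}$. Taking $v=0$ or $v=d$, according to (2), yields $n^{-\delta}$.

*The second term.* Put $\alpha(v)=\max\{s-v/\eta,\ t-v/r\}$ and $a=c2^{-j\alpha(v)}$, where $j$ is the smallest level with $M\ge4N$. Take $h=1-(1-\theta)u_z$. For small $c$, (5) gives $(f,h)\in\mathcal F\times\mathcal H$, and $g=1$ for every $z$.

The runs under $z$ and $z\pm e_l$ coincide unless an evaluation falls in the support of $\varphi_l$. Let $\Delta_l(z)$ be the probability of this event under $z$. Then (6) holds and $\sum_l\Delta_l(z)\le N$. Hence
$$\mathcal R(n,N)\gtrsim N^{-(\alpha(v)+v/p)/d}.\tag{8}$$
In the three cases of (3), take respectively
$$v=0,\qquad v=\min\Big\{d,\frac{s-t}{1/\eta-1/r}\Big\},\qquad v=d.$$
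Each choice gives $\alpha(v)+v/p=\nu$.

*The third term.* If $N\ge K_n$, this term is at most the first. So let $N<K_n$. Take $v=0$ if $\delta_*=s/(2s+d)$, and $v=d$ otherwise. In both cases $\alpha:=s-v/\eta$ equals $\alpha(v)$, and $\delta_*=(\alpha+v/p)/(2\alpha+d)$.

Let $j\ge j^\circ$ be the smallest integer with $2^{j(2\alpha+d)}\ge Ln_*$. We must prove a lower bound of order $2^{-j(\alpha+v/p)}$. If $2^{jd}\ge N$, this follows from (8). Assume therefore that $2^{jd}<N$, which implies $j<J$.

Put $a=c_22^{-j\alpha}$. Since $n_*=NK_n^{2t/d}$ and $M<N$,
$$(a/\sigma)^2NL\lesssim(c_2/c_1)^2M,\qquad a/\sigma\lesssim c_2/c_1.\tag{9}$$
Draw $\xi$ from $\pi$, independently of $z$, and set
$$f=1+\theta u_z,\qquad h=1+w_\xi-(1-\theta)u_z.$$
For small $c_1$ and $c_2$, this pair belongs to $\mathcal F\times\mathcal H$ by (5) and Lemma 3(i). Its mixture is $g_\xi$. Thus the joint density of $X=(X_1,\dots,X_n)$ and $\xi$,
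$$\Pi(X,\xi)=\pi(\xi)\prod_ig_\xi(X_i),$$
does not depend on $z$.

Because $u_z\in V_J$, we may write $(1-\theta)u_z=\sigma\sum_k\zeta_k(z)B_k$ with $\zeta$ linear. Here $\zeta_k(e_l)=(1-\theta)(a/\sigma)K\int\varphi_lB_k$. Hence $|\zeta_k(e_l)|\lesssim a/\sigma$, and the sets $H_l=\{k:\zeta_k(e_l)\ne0\}$ are disjoint. In this notation,
$$h=1+\sigma\sum_k\big(\xi_k-\zeta_k(z)-\bar\xi\big)B_k.\tag{10}$$

Fix the seed, $z$, and an index $l$ in an empty group. We may assume that the estimator is defined for all real answers to its evaluations. Run it on $(z,X,\xi)$, and let $S$ be the set of $k$ for which $B_k$ is nonzero at some evaluation point. Then $|S|\le C_0N\le K/2$. Define $y=y(X,\xi)$ by
$$y_k=\zeta_k(e_l)\quad(k\in S),\qquad y_k=-\frac1{K-|S|}\sum_{k'\in S}\zeta_{k'}(e_l)\quad(k\notin S).$$
Then $\sum_ky_k=0$. By (9), $\|y\|_\infty\le1$ when $c_2/c_1$ is small. Also,
$$\sum_ky_k^2W_k\lesssim\frac{a^2}{\sigma^2}\Big(\sum_{k\in S\cap H_l}W_k+\frac{|S\cap H_l|^2}K\bar W\Big)\le\frac{a^2}{\sigma^2}\sum_{k\in S\cap H_l}(W_k+\bar W).\tag{11}$$

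Replacing $(z,\xi)$ by $(z\pm e_l,\xi\pm y)$ leaves the coefficients in (10) unchanged for $k\in S$. By induction on the evaluations, the runs on $(z,X,\xi)$ and $(z\pm e_l,X,\xi\pm y)$ choose the same points and receive the same answers. They therefore have the same set $S$ and the same output.

For fixed $X$ and either sign, the map $\xi\mapsto\xi\pm y(X,\xi)$ is injective. Indeed, running the estimator at the image point with parameter $z\pm e_l$ recovers $S$, and hence $y$. The map is a translation on each of the finitely many measurable sets where $S$ is constant, so it preserves Lebesgue measure. It follows that
$$\mathbb P_{z\pm e_l}(\mathcal E)\ge\iint\mathbb I_{\{\hat f(z,X,\xi)\in\mathcal E\}}\,\Pi(X,\xi\pm y)\,d\xi\,dX.\tag{12}$$

Since $y$ has sum zero, $g_{\xi\pm y}=g_\xi\pm\psi$ with $\psi=\theta\sigma\sum_ky_kB_k$. Bounded overlap gives $\sum_i\psi(X_i)^2\lesssim\sigma^2\sum_ky_k^2n_k$. For $\xi\in\Gamma$, Lemma 3(ii), (7) and the arithmetic–geometric mean inequality now yield
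$$\tfrac12\Pi(X,\xi+y)+\tfrac12\Pi(X,\xi-y)\ge\Pi(X,\xi)\Big(1-C\sum_ky_k^2W_k\Big).\tag{13}$$
If one of $\pi(\xi\pm y)$ vanishes, Lemma 3(ii) makes the right side nonpositive, so (13) holds in that case too.

Combine (11)–(13) and average over the seed. This proves (6) with
$$\Delta_l(z)=\frac18+C\frac{a^2}{\sigma^2}\,\mathbb E\Big[\sum_{k\in S\cap H_l}(W_k+\bar W)\ \Big|\ z\Big].$$
The sets $H_l$ are disjoint, and $S$ does not depend on $l$. By Lemma 3(iii) and (9),
$$\sum_l\Delta_l(z)\le\frac M8+C\frac{a^2}{\sigma^2}NL\le\frac M4$$
for small $c_2/c_1$. Lemma 2 gives the required bound. $\square$

## 4. Upper bound estimations

We keep the form of the estimators in [12], but replace $h$ by a reconstruction $\hat h$ built from both the evaluations and the sample. For a random function $F$, write $\|F\|_{(A)}=(\mathbb E\|F\|_A^A)^{1/A}$, with the essential supremum when $A=\infty$. Put $\sigma_n=n^{-t/(2t+d)}$.

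We may assume $N\ge(m^d+1)2^d$. For smaller $N$ we use the constant estimator $1$, which satisfies all the risk bounds below. In this section, $J$ is the largest integer with $(m^d+1)2^{Jd}\le N$, so $2^{Jd}\sim N$.

### 4.1. Reconstruction of the known component

We use two classical devices: randomly shifted interpolation, as in [10], and stratified sampling [9]. Divide $\Omega$ into $2^{Jd}$ dyadic cells.

- Translate this partition by a uniform random vector. On each translated cell, let $IF$ be the tensor Lagrange interpolant of $F$ at $m^d$ nodes in fixed relative positions.
- Draw a uniform point $U_c$ in each original cell $c$, and put $QF=2^{-Jd}\sum_cF(U_c)\sum_k\Phi_{J,k}(U_c)\Phi_{J,k}$.

The shift, the points $U_c$ and the sample are independent. Together, $I$ and $Q$ use at most $N$ points.

**Moment inequalities.** Let $Y_i$ be independent and centred, and let $A\ge2$. With an absolute constant $C$, the Marcinkiewicz–Zygmund inequality gives
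$$\Big\|\sum_iY_i\Big\|_{L^A}\le C\sqrt A\Big(\sum_i\|Y_i\|_{L^A}^2\Big)^{1/2}.$$
If $|Y_i|\le B$, Bernstein's inequality bounds the left side by $C\big(\sqrt{A\sum_i\mathbb EY_i^2}+AB\big)$.

**Lemma 4.** *With constants independent of $A\in[1,\infty]$, and for fixed $0<\beta<m$,*
$$\|IF\|_{(A)}+\|QF\|_{(A)}\lesssim\|F\|_A,\qquad\|F-IF\|_{(A)}\lesssim2^{-J\beta}\|F\|_{B^\beta_{A,\infty}}.$$
*For $2\le A<\infty$ and every $j\geq0$,*
$$\|D_j(QF-F)\|_{(A)}\lesssim\sqrt A\,\min\{1,2^{(j-J)d/2}\}\|F\|_A.$$

*Proof.* On a cell, $|IF|$ and $|QF|$ are bounded by a constant times the largest value of $|F|$ at boundedly many nearby nodes. Integrating over the uniformly distributed nodes proves the first bound.

For $j<J$, Taylor's formula bounds $|D_jF-ID_jF|$ on a cell by $C2^{(j-J)m}2^{jd/2}\max|\langle F,\Psi_\lambda\rangle|$. The maximum is over the wavelets of level $j$ whose supports meet the cell. Lemma 1 gives
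$$\|D_jF-ID_jF\|_{(A)}\lesssim2^{(j-J)m}\|D_jF\|_A.$$
Summing over $j<J$ and applying the first bound to $F-P_JF$ proves the second bound.

For $j\ge J$ we have $D_jQF=0$, and the last bound follows from Lemma 1. For $j<J$ and $\lambda\in\Lambda_j$, the coefficient $e_\lambda=\langle QF-F,\Psi_\lambda\rangle$ is a sum of $O(2^{(J-j)d})$ independent centred terms. The Marcinkiewicz–Zygmund and Hölder inequalities give
$$\mathbb E|e_\lambda|^A\le\big(C\sqrt A\,2^{jd/2-Jd}\big)^A2^{(J-j)d(A/2-1)}\sum_{c:\,c\cap\operatorname{supp}\Psi_\lambda\ne\emptyset}2^{Jd}\int_c|F|^A.$$
Each cell occurs for boundedly many $\lambda$. Sum over $\lambda$ and apply Lemma 1. $\square$

For a sequence $b=(b_j)$, let $\mathcal S_b$ replace each coefficient $x$ of level $j$ by $\operatorname{sgn}(x)(|x|-2^{-jd/2}b_j)_+$. This scalar map is $1$-Lipschitz, so
$$\mathcal S_b(Y+E')-\mathcal S_bY\preceq E'.\tag{14}$$
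The next lemma is a version of the level-dependent thresholding argument of [5, 6] that needs only one finite moment.

**Lemma 5.** *Let $\eta\le p\le A<\infty$, let $F$ be deterministic and $E$ random, and put $Z=\mathcal S_b(F+E)-F$.*

(i) *If $0<b_j<\infty$, then, with constants independent of $A$,*
$$\|D_jZ\|_{(p)}\lesssim\min\big\{\|D_jF\|_p,\ b_j^{1-\eta/p}\|D_jF\|_\eta^{\eta/p}\big\}+b_j\big(C\|D_jE\|_{(A)}/b_j\big)^{A/p}.$$

(ii) *Fix $A$ with $d(1/\eta-1/p)<2s(1/p-1/A)$. Let $\mu\ge1$ and $2^{j_0}\sim\mu^{1/(2s+d)}$. Suppose that $\|D_jF\|_\eta\lesssim2^{-js}$ for $j\ge j_0$, and that $\|D_jE\|_{(A)}\lesssim\sqrt{2^{jd}/\mu}$ for all $j$. Choose $\kappa$ with $\kappa(A-p)>dA/2$ and $\kappa(p-\eta)<s\eta$, and put*
$$b_j=0\quad(j<j_0),\qquad b_j=2^{-j_0s}2^{\kappa(j-j_0)}\quad(j\ge j_0).$$
*Then $\|Z\|_{(p)}\lesssim\mu^{-s/(2s+d)}$.*

*Proof.* Soft thresholding of $x+e$ at height $b$ differs from $x$ by at most $\min\{|x|,2b\}+(|e|-b)_+$. Moreover,
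$$\min\{|x|,2b\}^p\le(2b)^{p-\eta}|x|^\eta,\qquad(|e|-b)_+^p\le b^{p-A}|e|^A.$$
These inequalities and Lemma 1 give (i).

In (ii), the condition on $A$ says precisely that $\kappa$ exists. The levels below $j_0$ contribute $O(\sqrt{2^{j_0d}/\mu})=O(2^{-j_0s})$. For $j\ge j_0$, put $x=2^{j-j_0}$. Then (i) gives
$$\|D_jZ\|_{(p)}\lesssim2^{-j_0s}\big(x^{[\kappa(p-\eta)-s\eta]/p}+x^{[dA/2-\kappa(A-p)]/p}\big).$$
Both exponents are negative, so the sum over $j$ is $O(2^{-j_0s})$. $\square$

Choose $j_2\ge1$ with $2^{j_2d}\sim n$, and let
$$\hat g=\sum_{j<j_2}\sum_{\lambda\in\Lambda_j}\Big(\frac1n\sum_i\Psi_\lambda(X_i)\Big)\Psi_\lambda.$$
For every $j\ge0$ and $2\le A<\infty$,
$$\|D_j(\hat g-g)\|_{(A)}\lesssim A\sqrt{2^{jd}/n}.\tag{15}$$
For $j<j_2$ this follows from Bernstein's inequality and Lemma 1. For $j\ge j_2$ it follows from $g\le T$.

Assume for the rest of this section that $r^*>\max\{2,p\}$. If $r<\infty$, fix $A$ with $\max\{2,p,r\}<A<r^*$. If $r=\infty$, allow any finite $A\ge\max\{2,p\}$. In the latter case, the constants in Lemmas 6 and 7 do not depend on $A$.

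**Lemma 6.** *There is a function $\tilde g$, computed from the sample alone, such that*
$$\tilde g=\theta h+f^\circ+Z,\qquad f^\circ\preceq f,\qquad\|Z\|_{(A)}\lesssim A\sigma_n.$$

*Proof.* If $t=0$, take $\tilde g=f^\circ=0$ and $Z=-\theta h$. Otherwise choose $j_0\ge1$ with $2^{j_0d}\sim K_n$.

If $r=\infty$, take $\tilde g=P_{j_0}\hat g$ and $f^\circ=(1-\theta)P_{j_0}f$. Then $Z=P_{j_0}(\hat g-g)-\theta(h-P_{j_0}h)$. The bound follows from (15) and $\|h-P_{j_0}h\|_\infty\lesssim2^{-j_0t}$.

If $r<\infty$, then $A<r^*$ implies $d(1/r-1/A)<2t(1/A-1/A')$ for some finite $A'$. Apply Lemma 5(ii) with $(t,r,A,A')$ in place of $(s,\eta,p,A)$, and with
$$\mu=n,\qquad F=\theta h+(1-\theta)P_{j_0}f,\qquad E=\hat g-g.$$
Set $\tilde g=\mathcal S_b\hat g$. By (14), $\tilde g=F+Z+Z'$ with $\|Z\|_{(A)}\lesssim\sigma_n$ and $Z'\preceq f-P_{j_0}f$. Take $f^\circ=(1-\theta)P_{j_0}f+Z'$. $\square$

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$. We choose $\tau$ as follows.

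(a) If $\nu=s'$, take $\tau=\infty$.

(b) If $\nu>s'$ and $r<p$, take $\tau=0$.

(c) If $\nu>s'$ and $p\le r$, put $v=(s-t)/(1/\eta-1/r)$ and $\alpha=s-v/\eta=t-v/r$. Take $\tau=C_22^{-J\alpha}$ with $C_2$ sufficiently large.

In (b) and (c) we have $\eta<p$ and $t>0$, and in (c) we have $\nu=\alpha+v/p$. Now define
$$\tilde h=Ih+\big[\theta^{-1}(\tilde g-I\tilde g)\big]_\tau,\qquad\hat h=\tilde h+Q(h-\tilde h),\qquad Y=\frac{\hat g-\theta\hat h}{1-\theta}.\tag{16}$$
Thus the sample supplies the shape of $h$ between the interpolation nodes, and $Q$ corrects the remaining bias of the coarse coefficients.

**Lemma 7.** *We have $Y=f+E+E'$, where $\|E'\|_{(p)}\lesssim N^{-\nu/d}$ and $\|D_jE\|_{(A)}\lesssim A^{3/2}\epsilon_j$ for all $j$, with*
$$\epsilon_j:=\sqrt{2^{jd}/n}+\sigma_n\min\big\{1,\sqrt{2^{jd}/N}\big\}\le2\sqrt{2^{jd}/n_*}.$$

*Proof.* Put $w=h-Ih$, $F_1=\theta^{-1}(f^\circ-If^\circ)$ and $Z_1=\theta^{-1}(Z-IZ)$. Then $h-\tilde h=R_1+R_2$, where
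$$R_1=[w+F_1]_\tau-[w+F_1+Z_1]_\tau,\qquad R_2=w-[w+F_1]_\tau.$$
We apply Lemma 4 conditionally on the sample. Since $|R_1|\le|Z_1|$, Lemma 6 gives $\|R_1\|_{(A)}\lesssim A\sigma_n$.

We claim that $\|R_2\|_{(p)}\lesssim2^{-J\nu}$. By Lemma 1, $f^\circ$ is uniformly bounded in both $B^s_{\eta,\infty}$ and $B^{s'}_{p,\infty}$. In case (a), $R_2=-F_1$, and Lemma 4 gives the claim. In case (b), $R_2=w$ and $h$ is bounded in $B^\nu_{p,\infty}$, so Lemma 4 applies again.

In case (c), $|R_2|\le\min\{|F_1|,2\tau\}+(|w|-\tau)_+$. The first term satisfies
$$\|\min\{|F_1|,2\tau\}\|_{(p)}^p\lesssim\tau^{p-\eta}2^{-Js\eta}\lesssim2^{-J\nu p}.$$
For $r<\infty$, the second satisfies
$$\|(|w|-\tau)_+\|_{(p)}^p\lesssim\tau^{p-r}2^{-Jtr}\lesssim2^{-J\nu p}.$$
For $r=\infty$ it vanishes, because $|w|\lesssim2^{-Jt}$, $\alpha=t$ and $C_2$ is large. This proves the claim.

Since $\hat h-h=(QR_1-R_1)+(QR_2-R_2)$, we may take
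$$E=\frac{(\hat g-g)-\theta(QR_1-R_1)}{1-\theta},\qquad E'=-\frac{\theta(QR_2-R_2)}{1-\theta}.$$
The functions $R_1$ and $R_2$ are independent of the points $U_c$. Lemma 4 and (15) give the stated bounds. The inequality for $\epsilon_j$ holds because $n_*=\min\{n,N/\sigma_n^2\}$. $\square$

### 4.2. Linear estimator

Define $\hat f^{\rm lin}=P_{j_*}Y$, where $j_*\ge1$ and $2^{j_*}\sim n_*^{1/(2s'+d)}$.

**Theorem 2.** *If $r^*>\max\{2,p\}$, then, uniformly over $\mathcal F\times\mathcal H$,*
$$\big(\mathbb E\|\hat f^{\rm lin}-f\|_p^p\big)^{1/p}\lesssim n_*^{-\frac{s'}{2s'+d}}+N^{-\nu/d}.$$

**Remark 2.** For $p\le\eta$ and $r<\infty$, this matches Theorem 1 up to constants. The evaluation points in (16) are drawn in advance. In this range, choosing them sequentially or from the sample cannot improve the order of the risk.

*Proof.* By Lemmas 1 and 7 with fixed $A$,
$$\|\hat f^{\rm lin}-f\|_{(p)}\le\|P_{j_*}f-f\|_p+\sum_{j<j_*}\|D_jE\|_{(A)}+\|P_{j_*}E'\|_{(p)}\lesssim2^{-j_*s'}+\sqrt{2^{j_*d}/n_*}+N^{-\nu/d}.$$
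The choice of $j_*$ balances the first two terms. $\square$

### 4.3. Nonlinear wavelet estimator

For $\eta<p$, define $\hat f^{\rm non}=\mathcal S_bY$, with the thresholds specified in the proof below.

**Theorem 3.** *Let $\eta<p$ and $s>d/\eta$. The following bounds hold uniformly over $\mathcal F\times\mathcal H$.*

(i) *Under (4),*
$$\big(\mathbb E\|\hat f^{\rm non}-f\|_p^p\big)^{1/p}\lesssim n_*^{-\frac s{2s+d}}+N^{-\nu/d}.$$

(ii) *If $r=\infty$ and $\eta\le pd/(2s+d)$,*
$$\big(\mathbb E\|\hat f^{\rm non}-f\|_p^p\big)^{1/p}\lesssim(\ln n)^{5/2}\big(n^{-\delta}+n_*^{-\delta_*}+N^{-\nu/d}\big).$$

**Remark 3.** For $r=\infty$, Theorems 1–3 determine $\mathcal R(n,N)$ up to a power of $\ln n$ for all the indices $s,\eta,q,p$ in the upper bounds of [12]. We have not optimized the power in (ii), and we do not know whether the factor $L$ in Theorem 1 can be removed.

*Proof.* Since $p>1$, Lemma 1 and (14) show that $E'$ contributes $O(N^{-\nu/d})$ for any thresholds. It remains to bound $\mathcal S_b(f+E)-f$.

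For (i), condition (4) lets us fix $A$ as in Section 4.1 with $d(1/\eta-1/p)<2s(1/p-1/A)$. Apply Lemma 5(ii) with $F=f$ and $\mu=n_*$.

For (ii), take $A=p\ln n$. Put $b_j=C_3A^{3/2}\epsilon_j$ for $j<j_2$, and $b_j=\infty$ otherwise. The discarded levels contribute $O(n^{-s'/d})=O(n^{-\delta})$.

For large $C_3$, the last term in Lemma 5(i) is at most $b_je^{-A/p}=b_j/n$. Its sum over $j<j_2$ is $O((\ln n)^{5/2}/n)$. The first term in Lemma 5(i) is $O(A^{3/2}a_j)$, where
$$a_j=\min\{2^{-js'},\ \epsilon_j^{1-\omega}2^{-js\omega}\},\qquad\omega=\eta/p.$$
There are $O(\ln n)$ levels, so it suffices to show that $a_j\lesssim n^{-\delta}+n_*^{-\delta_*}+N^{-\nu/d}$.

The assumption on $\eta$ means that $(1-\omega)d/2\ge s\omega$. For every $\mu\ge1$, it follows that
$$\min\big\{2^{-js'},\ (2^{jd}/\mu)^{(1-\omega)/2}2^{-js\omega}\big\}\le\mu^{-\delta}.\tag{17}$$
Indeed, the first expression decreases in $j$ and the second does not decrease. Both equal $\mu^{-\delta}$ when $2^j=\mu^{1/(2(s-d/\eta)+d)}$.

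If $t\le s-d/\eta$ or $N\ge K_n$, apply (17) with $\mu=n_*$. The result $n_*^{-\delta}$ equals $n_*^{-\delta_*}$ in the first case and $n^{-\delta}$ in the second.

Otherwise $\sigma_n\le N^{-t/d}$ and $\nu=\omega s+(1-\omega)t$. Apply (17) with $\mu=n$ to the first summand of $\epsilon_j$. The contribution of the second summand is largest at $2^{jd}=N$, so it is at most
$$\sigma_n^{1-\omega}N^{-s\omega/d}\le N^{-\nu/d}.\qquad\square$$

**Corollary 1.** *Under (4),*
$$(Ln_*)^{-\frac s{2s+d}}+N^{-\nu/d}\lesssim\mathcal R(n,N)\lesssim n_*^{-\frac s{2s+d}}+N^{-\nu/d}.$$
*In particular, a sequence $N=N(n)$ satisfies $\mathcal R(n,N)\lesssim n^{-s/(2s+d)}$ if and only if*
$$N\gtrsim\max\Big\{n^{\frac d{2t+d}},\ n^{\frac{sd}{\nu(2s+d)}}\Big\}.$$
*If in addition $p\le\eta$ or $r=\infty$, this maximum equals $n^{d/(2t+d)}$.*

*Proof.* The first display combines Theorems 1–3, and sufficiency follows from it. For necessity, the lower bound forces $N^{-\nu/d}\lesssim n^{-s/(2s+d)}$ and $Ln_*\gtrsim n$. The latter implies $N\gtrsim K_n$, since $x\ln^3(e+1/x)\to0$ as $x\to0$.

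If $p\le\eta$, the last assertion follows from $\nu=s\ge t$. If $r=\infty$ and $\eta<p$, then (3) and (4) give
$$\nu(2s+d)-s(2t+d)\ge(s-t)\big(\omega(2s+d)-d\big)\ge0.\qquad\square$$

## 5. Examples

**Example 1.** Let $t=0$, so that $h$ is only bounded, as in [12]. Then $n_*=\min\{n,N\}$, $\delta_*=\delta$ and $\nu/d=s'/d\ge\delta$. The minimax risk is $\min\{n,N\}^{-\delta}$ up to logarithms. If $\eta>pd/(2s+d)$, the rate $n^{-s/(2s+d)}$ is attainable exactly when $N\gtrsim n$.

**Example 2.** Let $d=1$, $p=\eta=s=2$, $t=1$ and $1\le r<\infty$. Condition (4) holds, and Corollary 1 gives three regimes.

| Number of evaluations | Order of $\mathcal R(n,N)$ |
|---|---|
| $N\le n^{1/6}$ | $N^{-2}$ |
| $n^{1/6}\le N\le n^{1/3}$ | $N^{-2/5}n^{-4/15}$ |
| $N\ge n^{1/3}$ | $n^{-2/5}$ |

Table 1: Exact minimax orders in Example 2.

**Example 3.** Let $p=2\le\eta$, $1\le r<2$ and $d/r\le t\le s$. Condition (4) holds, so order $n^{d/(2t+d)}$ evaluations suffice for the rate $n^{-s/(2s+d)}$.

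Consider instead the linear estimator of [12] at its level $2^{j_*}\sim n^{1/(2s+d)}$, with the coefficients of $h$ replaced by those of an approximation $\check h$. Allow $\check h$ to come from any randomized sequential rule with $N$ evaluations that does not use the sample. *If this estimator attains the rate $n^{-s/(2s+d)}$ over $\mathcal F\times\mathcal H$, then*
$$N\gtrsim n^{\frac d{2t+2d(1-1/r)}}.\tag{18}$$

To prove (18), note first that $N\gtrsim K_n\gtrsim2^{j_*d}$ by Corollary 1. Take $f=1$. By Jensen's inequality, applied conditionally on $\check h$, the risk is at least
$$\frac\theta{1-\theta}\,\mathbb E\|P_{j_*}(\check h-h)\|_2.$$

Rescale a fixed smooth nonnegative bump to a function $\chi$ of height $cN^{1/r-t/d}$, supported in a cube of volume $1/(4N)$. Then $\|\chi\|_\infty+\|\chi\|_{B^t_{r,\infty}}\lesssim c$. With $x_0=(\frac12,\dots,\frac12)$ and small $c$, the densities
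$$h_x=1+\chi(\cdot-x)-\chi(\cdot-x-x_0)$$
belong to $\mathcal H$. For uniform $x$, the run on $h=1$ misses both bumps with probability at least $1/2$. On this event, $\check h$ is the same for $1$ and $h_x$. By the triangle inequality, the maximal risk is therefore $\gtrsim\inf_x\|P_{j_*}(h_x-1)\|_2$.

For large $n$, the two projected bumps have disjoint supports of volume $O(2^{-j_*d})$, and projection preserves their integrals. The Cauchy–Schwarz inequality gives
$$\|P_{j_*}(h_x-1)\|_2\gtrsim2^{j_*d/2}N^{1/r-t/d-1}.$$
This is $O(n^{-s/(2s+d)})$ only if $N^{t/d+1-1/r}\gtrsim n^{1/2}$, which is (18).

For $d=t=r=1$, the linear estimator with any quadrature that ignores the sample thus needs at least order $n^{1/2}$ evaluations. With the reconstruction (16), order $n^{1/3}$ suffices, and no estimator can use a smaller order.
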